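# The Price of Restricted Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conditioning on at most $k$ variables leaves superfluous edges in a recovered causal network. We ask how many there can be when the tests are error-free, hidden variables are allowed, and each of the $n$ visible nodes has at most $p$ parents and $b$ spouses in the ancestral graph. For fixed $p\ge2$, $b\ge1$ and every $k=o(n)$ we determine the asymptotic worst-case fraction of superfluous pairs. It falls in $b+1$ steps as $k$ grows and then stays at $(1-1/b)^2$. For $b\ge3$ and $k\ge n/(b-1)$ the fraction is $(1-k/n)^2+o(1)$. In the latter range no method based on marginals of $k+2$ variables can rule out more edges in the worst case, even if it knows $p$ and $b$ and may assume faithfulness. The distributions that show this have finite but large state spaces.

**Keywords:** belief networks, hidden variables, low-order independence tests, extremal bounds

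# 1 Introduction

Learning a causal structure is usually thought feasible because each variable has few direct causes. If all variables are visible and none has more than $p$ parents, then any two non-adjacent variables are separated by at most $p$ others. Tests of low order, the only reliable ones on a moderate sample, then recover every adjacency.

Kłopotek's algorithm Fr(k)CI [5] applies tests of order at most $k$ in the presence of hidden variables. It keeps an edge between two variables whenever no such test separates them, so some of its edges may be superfluous. The author expects few of these when the true network is not too dense. For the ALARM network he reports 60 at $k=1$ and one at $k=2$, but he gives no bound.

This paper determines how far that expectation holds in the worst case, and whether another method could do better. Tests are assumed error-free and there is no selection bias. The networks have at most $p$ parents and $b$ spouses per node, with $p\ge2$ and $b\ge1$ fixed, so they have $O(n)$ edges. Put

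$$
j=\left\lfloor\frac{k+1}{p+1}\right\rfloor,\qquad
\lambda=\begin{cases}1-\dfrac{j}{jb+1}&\text{if } j\le b,\\[2mm] 1-\dfrac1b&\text{if } j>b.\end{cases}\tag{1}
$$

We prove three results.

1. There are never more than $\lambda^2\binom n2$ superfluous edges, and this is asymptotically attained for every $k=o(n)$ (Theorem 5). Raising the order from $(b+1)(p+1)-1$ to any $o(n)$ therefore does not lower the worst-case fraction.
2. For $b\ge3$ and $n/(b-1)\le k\le n$, the maximum is $(n-k)^2/2+o(n^2)$ (Theorem 8).
3. In the same range, a single faithful distribution can have $(n-k)^2/2-o(n^2)$ absent edges with the following property. Each is present in the network of another faithful distribution, which obeys the same bounds $p,b$ and has the same marginals on every $k+2$ variables (Theorems 7 and 8).

For example, with two parents and three spouses per node, exact knowledge of all marginals on half of the variables can leave about a quarter of all pairs undecided.

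# 2 Basic Ideas Behind Restricted Inference

We consider graphs with directed and bidirected edges. Write $A<B$ if there is a directed path of positive length from $A$ to $B$. Distinct nodes are *incomparable* if neither is an ancestor of the other. The set $An(\cdot)$ consists of the given nodes and their ancestors, and $pa(\cdot)$ of their parents. The ends of a bidirected edge are *spouses*. A *district* is a connected component of the bidirected edges.

A graph is *ancestral* if it has no directed cycle and spouses are incomparable. It is a *maximal ancestral graph* (MAG) if, in addition, every non-adjacent pair is m-separated by some set. We cite two facts from Richardson and Spirtes [10].

**(F1)** For every DAG with hidden nodes there is a MAG on its visible nodes whose m-separations are exactly the d-separations among these nodes. Every MAG $M$ arises in this way from the DAG $G(M)$ obtained by replacing each $A\leftrightarrow B$ by $A\leftarrow H_{AB}\to B$, with $H_{AB}$ hidden.

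**(F2)** Let $M$ be ancestral. For a set $U=An(U)$, let $\Gamma(U)$ be the undirected graph on $U$ in which two nodes are adjacent iff $M[U]$ contains a path between them whose inner nodes are all colliders. Then $S$ m-separates $X$ and $Y$ iff $S$ meets every path between them in $\Gamma(An(\{X,Y\}\cup S))$.

Write $\Gamma(A,B)=\Gamma(An(A,B))$, and let $Dis(A,B)$ be the district of $A$ in $M[An(A,B)]$. We shall use the following consequences.

**(i)** For a district $\Delta$ of $M[U]$, the set $\Delta\cup pa(\Delta)$ is a clique of $\Gamma(U)$. If $A\in\Delta$ has no child in $U$, its neighbours are exactly the other members of this clique.

**(ii)** The least size of a set m-separating $A$ and $B$ equals the least size of a vertex cut between them in $\Gamma(A,B)$. Indeed, $\Gamma(A,B)$ is a subgraph of the graph in (F2), and equals it when $S\subseteq An(A,B)$.

**(iii)** Let $A,B$ be non-adjacent. If $B<A$, then $Dis(A,B)=\{A\}$, so $pa(A)$ separates them. If they are incomparable, neither has a child in $An(A,B)$. They can then be separated iff $B\notin Dis(A,B)$, and in that case the neighbours of $A$ in $\Gamma(A,B)$ separate them.

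Thus an ancestral graph is maximal iff it has no *inducing path*. By this we mean a bidirected path $A\leftrightarrow C\cdots D\leftrightarrow B$ inside $An(A,B)$ with non-adjacent, incomparable ends. On such a path $C<B$ and $D<A$.

**(iv)** Let $E_1<E_2<\cdots$ and $F_1<F_2<\cdots$, with every $E_s$ incomparable to every $F_t$. The *zigzag* $E_1\leftrightarrow F_1\leftrightarrow E_2\leftrightarrow F_2\cdots$ contains no inducing path. The ends would have to be some $E_s$ and $F_t$, and the two inequalities in (iii) would give $s\le t$ and $t<s$.

**Definition 1** *Let $\mathcal N_n(p,b)$ be the class of MAGs on $n$ nodes with at most $p$ parents and $b$ spouses per node. A non-adjacent pair is $k$-superfluous if no set of at most $k$ nodes m-separates it. Let $s(n,p,b,k)$ be the largest number of such pairs in a member of $\mathcal N_n(p,b)$.*

These pairs are exactly the edges that steps B′ and B″ of Fr(k)CI keep and that unrestricted testing removes. We use nothing about the later steps of that algorithm.

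A distribution is *generated by* $M$ if it is the visible marginal of a finite-valued Bayesian network on $G(M)$. It is *faithful to* $M$ if, moreover, its conditional independencies are exactly the m-separations of $M$. Faithful distributions exist for every MAG, because every DAG has a faithful finite-valued distribution [9].

**Definition 2** *Let $P$ be faithful to $M\in\mathcal N_n(p,b)$. A non-adjacent pair of $M$ is $k$-undecidable for $P$ if it is adjacent in some $M'\in\mathcal N_n(p,b)$ that has a faithful distribution agreeing with $P$ on every set of at most $k+2$ variables. Let $u(n,p,b,k)$ be the largest number of such pairs over all $M$ and $P$.*

An independence of order at most $k$ involves at most $k+2$ variables. Hence undecidable pairs are superfluous, and $u\le s$.

# 3 The New Networks

Each construction has $m$ groups of nodes, some of which are called *tops*. Tops of different groups will be hard to separate.

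A *collector* for a set $F$ is a directed path of $|F|$ new nodes, each of which receives a different member of $F$ as an additional parent. Its last node is its *outlet*.

**Network I** (for $1\le j\le b$; parameters $m\ge2$ and $N$)

**A)** Create parentless *sources* $Y_1,\dots,Y_p$ and $Z_{t,x}$, where $1\le t\le j$ and $x$ is a residue modulo $p+1$.

**B)** In each group create the paths $C_{t,0}\to\dots\to C_{t,N+1}$ for $1\le t\le j$. Give $C_{t,s}$ the further parents $Z_{t,s+1},\dots,Z_{t,s+p-1}$.

**C)** In each group create a collector for $Y_p$ and the nodes $C_{t,N+1}$ of all other groups. Call its outlet $U$.

**D)** In each group, for $1\le s\le N$, create a node $R_s$ with parents $U,Y_1,\dots,Y_{p-1}$ and spouses $C_{1,s},\dots,C_{j,s}$. Give each of these spouses $b-1$ new spouses whose only parent is $R_s$. The nodes created in this step are the tops.

**Network II** (for $b\ge2$; parameters $m\ge2$ and $N\ge q$, where $q=k+m$)

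**A)** Create $k+1$ parentless sources.

**B)** In each group create the paths $C_1\to\dots\to C_N$ and $R_0\to\dots\to R_N$, with $R_{s-1}\leftrightarrow C_s\leftrightarrow R_s$. Give $C_s$ a further $b-2$ new spouses whose only parent is $R_{s-1}$.

**C)** In each group give $R_0,\dots,R_{q-1}$ one additional parent each, using all the sources and the nodes $C_N$ of all other groups.

**D)** The tops are the nodes $R_s$ and the new spouses of $C_s$, for $s\ge q$.

**Network III** (for $b\ge3$; parameters $m\ge3$, $N$, and $t$ with $1\le t\le 2N(b-2)-8m^3$)

**A)** In each group create a *ladder*. It consists of the paths $E_1\to\dots\to E_{2N}$ and $F_1\to\dots\to F_{2N}$, the *odd zigzag* $E_1\leftrightarrow F_1\leftrightarrow E_3\leftrightarrow F_3\cdots$, and the *even zigzag* $E_2\leftrightarrow F_2\leftrightarrow E_4\leftrightarrow F_4\cdots$.

**B)** Take each pair of zigzags from different ladders, and name its members $y,z$ in some order. For every third ladder, link $y$ to its odd zigzag and $z$ to its even zigzag. A *link* is a bidirected path of three edges with one end on each of the zigzags being linked. Its two inner nodes are new and parentless. One is labelled $y$ and the other $z$.

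**C)** For each zigzag $y$ create a collector for the nodes labelled $y$ and the nodes $E_{2N},F_{2N}$ of all ladders not containing $y$.

**D)** For each zigzag $y$ create $t$ childless tops. Each has the outlet of the collector of $y$ as its only parent, and has one spouse, which lies on $y$.

There are at most $4m^3$ links, and each zigzag has room for at least $2N(b-2)$ further bidirected edges. We attach the links and tops so that no node gets more than $b$ spouses.

The links of Network III act as switches. A link lies inside $An(A,B)$ only for the pairs of tops it was built for, and this lets all such pairs share almost the same large separator.

# 4 Differences to Earlier Results

Graphs of low-order independencies were studied for undirected models by Wille and Bühlmann [15] and by Castelo and Roverato [1]. Korhonen, Fomin and Parviainen [7] showed that the order needed to learn a Markov network is its maximum pairwise connectivity, which is at most its maximum degree.

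For DAGs without hidden variables, Wienöbst and Liśkiewicz [14] and Kocaoglu [6] characterized what tests of order $k$ determine. Our superfluous pairs are the analogue of Kocaoglu's non-adjacent $k$-covered pairs. Spirtes [12] studied stopping FCI at a given order when hidden variables are present. We know of no earlier extremal bound on the number of superfluous edges in terms of $p$, $b$ and $k$.

The separator in (iii) is essentially the D-SEP set of [13]. Claassen, Mooij and Heskes [2] note that its size is not bounded by the degree. They also show that pairs not separated by their neighbours are incomparable and display a pattern like $C<B$, $D<A$ in (iii). That pattern is the starting point of our count. Their algorithm learns bounded-degree models with polynomially many tests of unrestricted order. By Theorem 8 and the remark following it, quadratically many absent edges can each need a test of linear order.

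Faithful distributions with different skeletons and equal proper marginals on $k+1$ variables appear in [8], using a complete DAG of in-degree $k$. In our examples the in-degree is 2 while the marginals have linear size. The proof of Theorem 7 combines three familiar devices: parities along an active trail, secret sharing by sums modulo 2, and direct products of distributions (see [3, 4] for the first and third). Appendix A uses the discharging method of graph theory.

# 5 Properties of the Networks

We begin with two upper bounds.

**THEOREM 1** *For all $n,p,k$ and $b\ge1$, we have $s(n,p,b,k)\le\lambda^2\binom n2$.*

The proof is given in Appendix A.

**THEOREM 2** *If $p\le k<n$, then $s(n,p,b,k)\le\binom{n-k-1}{2}$.*

**PROOF:** Order the nodes topologically, and let $B$ have position $i$. We claim that at least $\min(i-1,k+1)$ earlier nodes do not form a superfluous pair with $B$.

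If $|An(B)|\ge k+2$, the proper ancestors of $B$ will do, by (iii). Otherwise add to $An(B)$ the earliest missing nodes until the set has $\min(i,k+2)$ members. The resulting set is closed under ancestors and lies within the first $i$ positions. If $A$ belongs to it and is not adjacent to $B$, then $\Gamma(A,B)$ has at most $k$ other nodes. By (ii), at most $k$ nodes separate $A$ and $B$.

So $B$ has at most $\max(0,i-k-2)$ earlier superfluous partners. Summing over $i$ gives the bound. Q.e.d.□

**THEOREM 3** *Let $p\ge2$ and $1\le j\le b$. Network I is a MAG with at most $p$ parents and $b$ spouses per node. Any two tops of different groups form a $k$-superfluous pair.*

**PROOF:** The degree bounds and acyclicity are immediate. Every bidirected edge joins a top to a $C$-node of its own group, and these are incomparable. Within a district, the only comparabilities are between $R_s$ and its children. An inducing path would therefore have $C=R_s$ and have a child of $R_s$ as its end $A$. These two nodes are not spouses, so the graph is maximal.

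Let $A,B$ be tops of different groups, with $A$ created at index $s$. All $C$-nodes of the group of $A$ are ancestors of $B$. Hence $Dis(A,B)$ contains $R_s$ and $C_{1,s},\dots,C_{j,s}$. By (i), $A$ is joined to every source in $\Gamma(A,B)$ as follows:

- directly to $Y_1,\dots,Y_{p-1}$ and to $Z_{t,s+1},\dots,Z_{t,s+p-1}$;
- to $Y_p$ through the collector of its group;
- to $Z_{t,s}$ through $C_{t,s-1}$;
- to $Z_{t,s+p}$ through $C_{t,s}$, since both are parents of $C_{t,s+1}$.

The inner nodes of these paths are distinct and belong to the group of $A$. The same holds for $B$. We obtain one path from $A$ to $B$ through each source, and these paths are internally disjoint. There are $(j+1)(p+1)-1\ge k+1$ sources, so (ii) completes the proof. Q.e.d.□

**THEOREM 4** *Let $b\ge2$. Network II is a MAG with at most 2 parents and $b$ spouses per node. Any two tops of different groups form a $k$-superfluous pair.*

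**PROOF:** The degree bounds and acyclicity are again immediate. Within a group the $C$-nodes are incomparable to the other nodes, and each bidirected edge has exactly one $C$-end. So the graph is ancestral.

By (iii), an inducing path would run from a spouse $A$ of some $C_s$ to some $C_t$ with $t>s$, and a spouse of $C_t$ would be a proper ancestor of $A$. But the proper ancestors of $A$ in its group lie among $R_0,\dots,R_{s-1}$, and none of these is a spouse of $C_t$. So the graph is maximal.

For tops $A,B$ of different groups, $Dis(A,B)$ contains the nodes $R_0,\dots,R_{q-1}$ of the group of $A$, and likewise for $B$. By (i), all $k+1$ sources are common neighbours of $A$ and $B$ in $\Gamma(A,B)$. Q.e.d.□

**THEOREM 5** *Fix $p\ge2$ and $b\ge1$, and let $k=k(n)=o(n)$. With $\lambda$ as in (1),*
$$s(n,p,b,k)=(\lambda^2+o(1))\binom n2 .$$

**PROOF:** Theorem 1 gives the upper bound. For the lower bound we take $N$ as large as $n$ permits and fill up with isolated nodes.

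*Case $j=0$.* Here $k<p$. Take the DAG on $1,\dots,n$ with $i\to i'$ whenever $0<i'-i\le p$. Any non-adjacent pair is joined by $p$ internally disjoint directed paths, one through each residue class modulo $p$. So all but $O(n)$ pairs are superfluous.

*Case $1\le j\le b$.* Take Network I with $m=\lfloor n^{1/3}\rfloor$. It has $mN(jb+1)+O(m^2)$ nodes. Of these, $mN(jb+1-j)=(\lambda-o(1))n$ are tops.

*Case $j>b$.* If $b=1$, then $\lambda=0$. Otherwise take Network II with $m\to\infty$ so slowly that $m(k+m)=o(n)$. It has $k+1+m(bN+1)$ nodes. Of these, $m(b-1)(N-q+1)=(\lambda-o(1))n$ are tops.

In both networks, all but a fraction of at most $1/m$ of the pairs of tops lie in different groups. Theorems 3 and 4 now apply. Q.e.d.□

We turn to linear orders and to methods that are not confined to independence tests.

**THEOREM 6** *Let $b\ge3$. Network III is a MAG with at most 2 parents and $b$ spouses per node. Any two tops $A,B$ attached to different ladders have at least $(m-2)(4N-2)$ common neighbours in $\Gamma(A,B)$.*

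**PROOF:** The ancestors of a ladder node lie on its own directed path. Labelled nodes are parentless, and their proper descendants are collector nodes and tops. A top is childless and has no ancestor in its own ladder. Hence the graph is ancestral. The degree bounds hold by construction.

Suppose there is an inducing path. Each end has both a spouse and a proper ancestor, so it is a ladder node or a top. No inner node is a top.

If the path uses no link, its inner nodes lie on one zigzag $y$, and each end lies on $y$ or is a top of $y$. By (iii), each end has an inner node as an ancestor, which excludes the tops of $y$. The path then contradicts (iv).

If the path uses a link, both labelled nodes of that link are ancestors of the ends. So the ends are tops of the two zigzags $y,z$ for which the link was built, and every link on the path was built for this pair. These links join $y$ only to odd zigzags of third ladders, and $z$ only to even ones. They do not connect $y$ with $z$, a contradiction. The graph is therefore maximal.

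Finally, let $A,B$ be tops of zigzags $y,z$ from different ladders, named as in step B. The set $An(A,B)$ contains all ladders and all links built for $y,z$. For each third ladder, the odd zigzag lies in $Dis(A,B)$ and the even zigzag in $Dis(B,A)$. Every node of that ladder except $E_{2N}$ and $F_{2N}$ lies on one of the two zigzags and has a child on the other. By (i) it is a common neighbour. Q.e.d.□

**THEOREM 7** *Let $M$ be a MAG. Let $\mathcal F$ be a family of non-adjacent pairs $\{A,B\}$ of childless nodes, each having at least $k+1$ common neighbours in $\Gamma(A,B)$. Then every graph $M_{AB}=M+(A\leftrightarrow B)$, $\{A,B\}\in\mathcal F$, is a MAG. Moreover, there are a distribution $P$ faithful to $M$ and distributions $Q_{AB}$ faithful to $M_{AB}$ which all agree on every set of at most $k+2$ variables.*

**PROOF:** The graph $M_{AB}$ is ancestral. Childless nodes cannot be inner nodes of an inducing path, so no such path uses the new edge. Hence $M_{AB}$ is maximal.

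Fix $\{A,B\}\in\mathcal F$. Let $K$ be its set of common neighbours and $H$ the hidden node of the new edge. Call a triple $(X,Y,S)$ *critical* if $S$ separates the nodes $X$ and $Y$ in $M$ but not in $M_{AB}$. In Parts I and II we fix such a triple.

*Part I: the structure of a critical triple.* In a DAG, $X$ and $Y$ are d-connected given $S$ iff some walk joins them on which an inner occurrence of a node is a collider exactly when the node belongs to $S$ [11]. Take a shortest such walk in $G(M_{AB})$.

The nodes $X$ and $Y$ occur only at its ends. The node $H$ must occur, because the triple is critical. It occurs only once, since the part between two occurrences could be cut out. Its neighbours on the walk are $A$ and $B$, since a section $A\leftarrow H\to A$ or $B\leftarrow H\to B$ could be contracted to one collider. Being childless, $A$ and $B$ occur as colliders or ends. Thus

$$A,B\in S\cup\{X,Y\}.\tag{2}$$

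Let $U=An(\{X,Y\}\cup S)$, which contains $An(A,B)$ by (2). Consider the cliques (i) belonging to the districts of $A$ and of $B$ in $M[U]$. Both contain $K$. Every edge that $A\leftrightarrow B$ adds to $\Gamma(U)$ runs from one of these cliques to the other. If some $Z\in K$ were outside $S$, each added edge could be bypassed through $Z$, and by (F2) the triple would not be critical. Hence

$$K\subseteq S.\tag{3}$$

*Part II: two distributions for a critical triple.* The value of a node will be a list of bits, which we say it *displays*. All sums are modulo 2, and all bits that are drawn are fair and independent.

First we define *mask bits*. Let $\Delta=Dis(A,B)$ and $W=(\Delta\cup K)\setminus\{A\}$. Choose a bidirected spanning tree of $\Delta$, and let the hidden node of each tree edge draw a bit. Each $Z\in K\setminus\Delta$ draws a bit $\kappa_Z$ and is assigned to one of its children in $\Delta$, which exists by (i). Each $V\in\Delta$ computes $\kappa_V$ as the sum of the bits on its tree edges and the bits of the nodes assigned to it.

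Given the bits drawn in $K\setminus\Delta$, the tree bits correspond bijectively to the values $(\kappa_V)_{V\in\Delta\setminus\{A\}}$. So the $\kappa_V$ with $V\in W$ are fair and independent. Every tree bit enters two sums, and therefore

$$\kappa_A=\sum_{V\in W}\kappa_V .$$

Each $V\in W$ displays $\kappa_V$. If $V\in W\setminus K$, all descendants of $V$ copy and display it too. The bit $\kappa_A$ is not displayed. Since $W\subseteq An(A,B)$, it follows from (2) and (3) that $S\cup\{X,Y\}$ displays every $\kappa_V$ with $V\in W$.

Next we define *walk bits*, one for each occurrence on the walk. An occurrence with no incoming walk edge draws its bit. Any other occurrence takes the sum of the bits of the neighbouring occurrences that point into it. Visible nodes display the bits of their occurrences.

The ends and colliders cut the walk into sections. Each section has one drawn bit, which reaches both of its extremities. So the bits at the ends and colliders are uniformly distributed subject to having sum 0. They are the only walk bits displayed by $S\cup\{X,Y\}$.

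We now alter the bit displayed at the occurrence of $A$ next to $H$:

- in $Q^*$, the node $A$ adds $\kappa_A$ to it;
- in $P^*$, the node $A$ replaces it by a newly drawn bit.

The distribution $Q^*$ is generated by $M_{AB}$. The distribution $P^*$ is generated by $M$, because only $B$ uses the bit of $H$ and can draw it itself.

Under $Q^*$, condition on everything displayed by $S\cup\{X,Y\}$ except the walk bits of $X$ and $Y$. These two bits are then fair and have a known sum, so they are dependent. By the weak union property, $X$ and $Y$ are dependent given $S$ under $Q^*$.

On the other hand, $P^*$ and $Q^*$ agree on any set of variables that omits a member of $K\cup\{A,B\}$. This is clear if $A$ is omitted. If $Z\in K$ is omitted, the altered bit of $Q^*$ contains the summand $\kappa_Z$. This summand is fair and independent of the other summands and of all other displayed bits in the set. If $B$ is omitted, the bit of $H$ plays the same role. As $|K\cup\{A,B\}|\ge k+3$, the two distributions agree on every $k+2$ variables.

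*Part III: products.* Let $P_0$ be faithful to $M$. Let $P$ be the product of $P_0$ and of the distributions $P^*$ for all pairs in $\mathcal F$ and all their critical triples. Here the factors are sampled independently, and each variable is the tuple of its values in the factors. Obtain $Q_{AB}$ by replacing the factors $P^*$ of the pair $\{A,B\}$ by the corresponding $Q^*$.

Then $P$ is generated by $M$, each $Q_{AB}$ is generated by $M_{AB}$, and the marginals agree as required. Conditional mutual information is additive over the factors, so a dependence in one factor is a dependence in the product. The factor $P_0$ supplies every dependence between two nodes that $M$ indicates. The factors $Q^*$ supply the remaining ones of $M_{AB}$. Dependencies between sets follow from those between nodes. Q.e.d.□

**THEOREM 8** *Fix $p\ge2$ and $b\ge3$. For $0\le k\le n$ put $\beta=\min\{1-\frac1{b-1},\,1-\frac kn\}$. Then, uniformly in $k$,*
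$$s(n,p,b,k)\ \ge\ u(n,p,b,k)\ \ge\ \tfrac12\beta^2n^2-O(n^{9/5}).$$
*If $k\ge n/(b-1)$, then both $s(n,p,b,k)$ and $u(n,p,b,k)$ equal $\frac12(n-k)^2+O(n^{9/5})$.*

**PROOF:** Let $n$ be large, and put
$$m=\lfloor n^{1/5}\rfloor,\qquad t=\left\lfloor\frac{\beta n-16n^{4/5}}{2m}\right\rfloor .$$
If $t<1$ the lower bound is trivial. Network III has $4mN+2mt+O(m^3)$ nodes. Take $N$ as large as $n$ permits and fill up with isolated nodes. Then
$$n\ \ge\ 4mN\ \ge\ (1-\beta)n+16n^{4/5}-O(n^{3/5}).$$

Since $(b-2)(1-\beta)\ge\beta$, we have $(b-2)4mN-16m^4\ge2mt$, so $t$ is admissible. Since $(1-\beta)n\ge k$, we also have
$$(m-2)(4N-2)\ \ge\ 4mN-2n/m-2m\ \ge\ k+1 .$$

By Theorem 6, we may apply Theorem 7 to all pairs of tops attached to different ladders. Each top has one spouse, so every $M_{AB}$ belongs to $\mathcal N_n(p,b)$. These pairs are therefore $k$-undecidable. Their number is $\binom m2(2t)^2=\frac12\beta^2n^2-O(n^{9/5})$.

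If $k\ge n/(b-1)$, then $\beta n=n-k$, and Theorem 2 gives the matching upper bound (the case $k=n$ being trivial). Q.e.d.□

*Remark.* Only the outlets and the nodes $E_{2N},F_{2N}$ of Network III have many children. Replace the outgoing edges of each by one edge into a binary out-tree of new nodes. This adds at most $2mt+O(m^2)$ nodes without spouses. It preserves the ladders, the bidirected edges and all ancestor relations among old nodes, so the proof of Theorem 6 still applies. For $b=3$ the maximum degree becomes 5. For $k=\lfloor\alpha n\rfloor$ with fixed $\alpha<1$, the same count leaves a fraction $\min\{\frac13,\frac{1-\alpha}2\}^2-o(1)$ of all pairs undecidable.

# 6 An Example

For $p=2$ and $b=3$, Theorems 5 and 8 give the following limits as $n\to\infty$.

| Order $k$ | Worst-case fraction of superfluous pairs |
|---|---|
| 0, 1 | $1$ |
| 2, 3, 4 | $9/16$ |
| 5, 6, 7 | $25/49$ |
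| 8, 9, 10 | $49/100$ |
| $11\le k=o(n)$ | $4/9$ |
| $k=\lfloor\alpha n\rfloor$, $\frac12\le\alpha\le1$ | $(1-\alpha)^2$ |

Without hidden variables, every entry after the first would be 0.

# 7 Discussion and Concluding Remarks

Sparsity of the true network does not keep the output of Fr(k)CI sparse. Once $k\ge p$, it keeps the fraction of superfluous pairs below a constant smaller than 1, and (1) gives the best constant for $p\ge2$ and $k=o(n)$. For $b\ge3$, a quadratic number of superfluous edges is unavoidable for every method that sees only marginals of $k+2$ variables and never deletes a true edge, unless $k=n-o(n)$. For $k\ge n/(b-1)$, the edge removal of Fr(k)CI is worst-case optimal among such methods up to $o(n^2)$ edges.

Some cases remain open. For $b\ge3$ and $k=\lfloor\alpha n\rfloor$ with $0<\alpha<1/(b-1)$, we place the worst-case fraction only between $(1-\frac1{b-1})^2$ and $\min\{1-\frac1b,1-\alpha\}^2$. These bounds differ by less than $2/(b(b-1))$. We have not determined the constant for $p=1$, for $b=2$ at linear orders, or for undecidable pairs when $k<n/(b-1)$.

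The distributions of Theorem 7 have large state spaces and are not strictly positive. Some freedom of this kind is needed, since Gaussian distributions are determined by their marginals on two variables. Finally, all our results concern the worst case, and they are compatible with the good behaviour on ALARM reported in [5].

# Appendix A

**Proof of Theorem 1**

If $j=0$, then $\lambda=1$ and there is nothing to prove. Let $j\ge1$, so that $k\ge p$. Put $\varepsilon=1/j$ if $j\le b$, and $\varepsilon=0$ otherwise. With $\rho=b-1+\varepsilon$ we have $\lambda=\rho/(\rho+1)$.

Fix $M\in\mathcal N_n(p,b)$. A *cell* is an ordered pair of distinct nodes. Let $\mathcal S$ be the symmetric set of superfluous cells. Each of them will distribute a charge of $(\rho+1)^2$, and no cell will receive more than $\rho^2$. This gives $(\rho+1)^2|\mathcal S|\le\rho^2n(n-1)$, which is the theorem.

**Weights.** Let $(A,B)\in\mathcal S$. By (iii), $A$ and $B$ are incomparable and $(p+1)|Dis(A,B)|-1\ge k+1$. Hence $|Dis(A,B)|\ge j+1$.

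Choose $B^*$ minimal with respect to $<$ among the nodes $F\le B$ with $(A,F)\in\mathcal S$. We define a probability distribution $w_{AB}$ on the nodes.

- If $Dis(A,B^*)$ contains a path $A\leftrightarrow C\leftrightarrow C'$, give weight 1 to one such $C$.
- Otherwise $Dis(A,B^*)\setminus\{A\}$ consists of at least $j$ spouses of $A$, so $j\le b$. Give weight $\varepsilon$ to each of $j$ of them.

For $(A,B)\notin\mathcal S$ put $w_{AB}=0$. The weights have four properties.

**(W1)** If $w_{AB}(C)>0$, then $C$ is a spouse of $A$ and $C<B$.

**(W2)** If $w_{AB}(C)>0$, then $(A,F)\notin\mathcal S$ for every $F\le C$.

**(W3)** If $w_{AB}(C)>\varepsilon$, then $C$ has a spouse $C'\ne A$ with $C'<A$ or $C'<B$.

**(W4)** $\sum_Aw_{AB}(C)\le\rho$ for all $B$ and $C$.

A spouse of $A$ in $An(A,B^*)$ must be a proper ancestor of $B^*$. This gives (W1), and (W2) follows from the minimality of $B^*$. Property (W3) holds by construction.

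Property (W4) is clear if fewer than $b$ terms are positive. Otherwise every spouse $A$ of $C$ has $(A,B)\in\mathcal S$, so none is an ancestor of $B$. By (W3), the term of a minimal spouse is then at most $\varepsilon$.

**Charges.** Each $(A,B)\in\mathcal S$ distributes its charge by the following rules, which are symmetric under transposition of cells.

**R0)** It puts $\rho^2$ on itself.

**R1)** It puts $\rho\,w_{AB}(C)$ on each $(C,B)$, and $\rho\,w_{BA}(D)$ on each $(A,D)$.

**R2)** For all $C,D$ it forms a parcel of size $w_{AB}(C)w_{BA}(D)$. If $(C,D)\notin\mathcal S$, the parcel goes to $(C,D)$.

**R3)** If $(C,D)\in\mathcal S$, the parcel is split instead. The fraction $w_{CD}(E)/2$ goes to each $(E,B)$. We call this a *left transfer through $C$ with partner $D$*. The fraction $w_{DC}(F)/2$ goes to each $(A,F)$, as a *right transfer through $D$ with partner $C$*.

The total is $\rho^2+2\rho+1$. In what follows only positive amounts count as transfers.

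Rule R1 charges only comparable cells. Rule R2 charges only incomparable cells. Indeed, $C\le D$ would give $C<A$, and $D\le C$ would give $D<B$, whereas spouses are incomparable.

Consider a left transfer to $(X,Y)$ through $C$ with partner $D$. By (W1),

$$X\leftrightarrow C,\quad C<Y,\quad Y\leftrightarrow D,\quad X<D,\quad (C,D)\in\mathcal S.\tag{4}$$

We also have $w_{YA}(D)>0$ for some $A$. By (W2), and since $D$ is a spouse of $Y$,

$$\text{every }F\le D\text{ satisfies }(F,Y)\notin\mathcal S\text{ and }F\not\ge Y.\tag{5}$$

In particular $(X,Y)\notin\mathcal S$ and $X\not\ge Y$. Let $\mu(C)$ be the largest value of $w_{CD}(X)$ over the partners $D$ of left transfers to $(X,Y)$ through $C$. By (W4), these transfers amount to at most

$$\frac{\mu(C)}2\sum_Aw_{AY}(C)\sum_Dw_{YA}(D)\ \le\ \frac{\rho\,\mu(C)}2\ \le\ \frac\rho2.\tag{6}$$

The transposed statements hold for right transfers. It follows that all charge lands on cells, and that a cell of $\mathcal S$ receives exactly $\rho^2$.

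It remains to treat a cell $(X,Y)\notin\mathcal S$. By symmetry, assume that $X<Y$ or that $X,Y$ are incomparable. The *direct* charge, which comes from R1 and R2, is a sum of terms $g(A)$ over the spouses $A$ of $X$, where

$$
g(A)=\begin{cases}\rho\,w_{AY}(X)&\text{if }X<Y,\\ \sum_Bw_{AB}(X)\,w_{BA}(Y)&\text{if }X,Y\text{ are incomparable.}\end{cases}
$$

In both cases $g(A)\le\rho$, using (W4) in the second. Moreover,

$$g(A)>0\ \text{ implies }\ (A,Y)\in\mathcal S\ \text{ or }\ A>Y.\tag{7}$$

**Case 1: no transfer arrives.** If $X<Y$, then (W4) bounds the charge by $\rho^2$.

Otherwise form the matrix with entries $w_{AB}(X)w_{BA}(Y)$. Its rows $A$ are the spouses of $X$, and its columns $B$ are the spouses of $Y$. We may assume it is non-empty. Let $A_0$ and $B_0$ be the first row and the first column in a fixed topological order of $M$.

Give the position $(A_0,B_0)$ an *allowance* of $\varepsilon^2$. Give the other positions in row $A_0$ or column $B_0$ an allowance of $\varepsilon$, and all remaining positions an allowance of 1. The allowances sum to at most $\rho^2$. We pay for each entry that exceeds its allowance with the allowance of a zero entry.

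- Suppose the entry at $(A_0,B)$, $B\ne B_0$, exceeds $\varepsilon$. By (W3) and the choice of $A_0$, there is a row $A'\ne A_0$ with $A'<B$. The entry at $(A',B)$ is zero and has allowance 1.
- Suppose the entry at $(A,B_0)$, $A\ne A_0$, exceeds $\varepsilon$. In the same way there is a column $B'\ne B_0$ with $B'<A$. The entry at $(A,B')$ is zero and has allowance 1.
- Suppose the entry at $(A_0,B_0)$ exceeds $\varepsilon^2$, so one of its factors exceeds $\varepsilon$. For the first factor this yields a row $A'\ne A_0$ with $A'<B_0$. For the second it yields a column $B'\ne B_0$ with $B'<A_0$. These cannot both happen, since $A_0,A',B_0,B',A_0$ would then be increasing in the topological order. So the entry is at most $\varepsilon$, and the zero entry at $(A',B_0)$ or $(A_0,B')$ has allowance $\varepsilon$.

Among the zero entries used, those whose row is an ancestor of their column lie in distinct columns. Those whose column is an ancestor of their row lie in distinct rows. None is used twice, so the charge is at most $\rho^2$.

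**Case 2: transfers of one kind arrive.** Right transfers cannot arrive when $X<Y$. By symmetry we may therefore assume that they are left transfers. Let them come through $a\ge1$ spouses of $X$. Each of these is an ancestor of $Y$, so $g$ vanishes on it by (7).

If $a\ge2$, then by (6) the charge is at most $\rho(b-a)+\rho a/2\le\rho(b-1)\le\rho^2$.

Let $a=1$, and let $C$ be that spouse. If $\mu(C)\le\varepsilon$, the charge is at most $\rho(b-1)+\rho\varepsilon/2\le\rho^2$.

Otherwise $w_{CD}(X)>\varepsilon$ for some partner $D$. By (W3), $X$ has a spouse $C'\ne C$ with $C'<C$ or $C'<D$. In the first case $C'<Y$, and in the second case (5) applies to $C'$. Either way $g(C')=0$ by (7). The charge is then at most $\rho(b-2)+\rho/2\le\rho^2$.

**Case 3: transfers of both kinds arrive.** Now $X$ and $Y$ are incomparable. Let the left transfers come through $a$ spouses of $X$, and the right transfers through $a'$ spouses of $Y$. Let the matrix of Case 1 have $r$ non-zero rows and $c$ non-zero columns.

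The $c$ non-zero columns are descendants of $X$, while the $a'$ spouses are ancestors of $X$. So these are disjoint sets of spouses of $Y$.

Take a left transfer through $C$ with partner $D$. By (4), $D$ is a spouse of $Y$ and a descendant of $X$, so it is not among the $a'$ spouses. Its column is zero, because $w_{DA}(Y)>0$ together with $C<Y$ and $(D,C)\in\mathcal S$ would contradict (W2). Hence $c+a'\le b-1$, and by symmetry $r+a\le b-1$.

Since $r,c\le\rho$, the direct charge is at most $rc\le\rho(r+c)/2$. By (6) the whole charge is at most

$$\frac\rho2\,(r+c+a+a')\ \le\ \rho(b-1)\ \le\ \rho^2 .$$

Thus no cell receives more than $\rho^2$, and Theorem 1 follows. Q.e.d.□
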